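# A Short Proof of the Central Limit Theorems for Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Kwon recently proved two central limit theorems (CLTs) for the adversarial training risk in multiclass classification. One is centered at the expected empirical risk, and the other, after smoothing, at the population risk. We deduce both from one deterministic inequality: the error in linearizing the risk is Lipschitz for a weighted total variation norm whose weight tends to zero. The first CLT follows by changing one sample point, and the second by computing the pointwise variance of a kernel density estimator. No Donsker class, entropy bound or minimax theorem is used. The hypotheses are weaker than the original ones: the cost need not be convex, and the kernel need not be continuous. As a complement, we correct and shorten the criterion for uniqueness of the optimal potential.

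## 1. Introduction

A well-trained classifier can often be fooled by a very small change of its input [19]. Adversarial training [16] responds by minimizing the loss against the worst perturbation of the data. When all measurable classifiers are allowed and the adversary pays a transport cost, the optimal risk is the value of an optimal transport problem. See Bhagoji, Cullina and Mittal [2] for two classes, and García Trillos, Jacobs and Kim [13] for any number of classes. Since this value is computed from a sample, one wants to know how it fluctuates.

For standard optimal transport there are two established routes to such limit laws, both surveyed in [7]. Del Barrio and Loubes [8] center the empirical cost at its mean and linearize it with the Efron–Stein inequality; see also [6]. Goldfeld, Kato, Rioux and Sadhu [15] smooth the measures, transfer the convolution to the dual potentials, and apply empirical process theory to the resulting smooth functions.

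Kim and Kwon [17] brought both routes to adversarial training. Their main results are a CLT centered at the expected empirical risk [17, Theorem 2.2] and a population-centered CLT for the smoothed risk [17, Theorem 2.6]. Both proofs start from the duality theory of [13], a regularity lemma, and a convergence theorem for empirical optimal potentials. The second also needs a Donsker theorem for smooth functions on unbounded domains, of the kind proved in [20]. That theorem is extended to labeled data by symmetrization and the Ledoux–Talagrand contraction inequality, and is then applied through asymptotic equicontinuity. We know of no other proof of these theorems.

We show that much less is needed. The main change is to leave the convolution on the measures. Under the hypotheses of [17], the smoothed empirical measure is already within $O(n^{-1/2})$ of its mean in total variation. The complexity of the class of potentials therefore plays no role. What remains is to see that nearly optimal potentials are pointwise close to the optimal one, and this same fact gives the first CLT.

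### 1.1. Our contributions

- **One inequality for both CLTs (Lemma 4.1).** The inequality is deterministic and involves only the nearly optimal potentials of the population problem. Its proof uses the classical comparison of maximizers behind Danskin's theorem [5].
- **CLT with empirical centering (Theorem 2.2).** The Efron–Stein step is that of [8, 17]; the saving lies in its preparation. Regularity comes from truncating the cost, duality is checked directly, and no random optimizer has to be selected.
- **CLT for the smoothed risk (Theorem 2.4).** The Cauchy–Schwarz inequality replaces the whole empirical process argument. The estimate is a weighted form of the classical $L^1$ bound for kernel estimators [9], which Goldfeld and Kato [14] used for the Gaussian-smoothed total variation distance.
- **Uniqueness (Theorem 2.5).** Both CLTs assume a unique optimal potential, here as in [17]. The sufficient condition in [17, Theorem 2.7] needs an additional hypothesis (Example 1.1), and we prove a corrected version. The proofs of the CLTs do not depend on it.

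We do not revisit the results of [17] on optimal attacks and generalization error.

### 1.2. Problem setting

Let $\mathcal Y=\{1,\dots,K\}$ and $\mathcal Z=\mathbb R^p\times\mathcal Y$. We identify a function $g$ on $\mathcal Z$ with the tuple of functions $g_i=g(\cdot,i)$, and a measure $\eta$ on $\mathcal Z$ with the tuple $\eta_i=\eta(\cdot\times\{i\})$. We write $\eta(g)=\int g\,d\eta$.

The data $Z_k=(X_k,Y_k)$ are i.i.d. with law $\mu\in\mathcal P(\mathcal Z)$, and every class has positive probability. Put $\mu_X=\sum_i\mu_i$ and $\mu^n=\frac1n\sum_{k=1}^n\delta_{Z_k}$.

Let $\mathcal F$ be the set of classifiers, that is, of Borel functions $f:\mathcal Z\to[0,1]$ with $\sum_if_i=1$. For a cost $c\ge0$, the *adversarial risk* of $\eta\in\mathcal P(\mathcal Z)$ is
$$
\mathscr R(\eta)=\inf_{f\in\mathcal F}\ \sup_{\nu\in\mathcal P(\mathcal Z)}\big\{1-\nu(f)-C(\eta,\nu)\big\},
\qquad
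C(\eta,\nu)=\sum_{i}\inf_{\pi\in\Pi(\eta_i,\nu_i)}\int c\,d\pi .
$$
Here $\Pi$ denotes the set of couplings, and $\inf\emptyset=\infty$.

The set $\mathcal G$ of *potentials* consists of all $g\in C_b(\mathcal Z)$ such that
$$
\sum_{i\in A}\big(g_i(x_i)-c(x_i,w)\big)\le1
\qquad\text{for all nonempty }A\subseteq\mathcal Y\text{ and all }x_i,w\in\mathbb R^p. \tag{1.1}
$$
This is the dual feasible set of [13, 17]. A potential is *optimal for $\eta$* if it maximizes $\eta(g)$ over $\mathcal G$. It is *unique* if any two optimal potentials agree $\eta$-almost everywhere. By continuity, they then agree on the support of $\eta$.

### 1.3. Remarks on cost functions

In [17, Assumption 2.1], $c(x,w)=h(x-w)$, where $h:\mathbb R^p\to[0,\infty)$ is even, strictly convex and superlinear, vanishes at $0$, and satisfies a cone condition. For the CLTs we use only that such an $h$ is locally Lipschitz, vanishes at $0$ and tends to infinity. Uniqueness is more delicate, because strict convexity does not exclude a corner.

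**Example 1.1.** Let $p=1$, $K=2$ and $h(x)=|x|+x^2$. Let $\mu_1$ and $\mu_2$ have density $\frac13$ on $[0,2]$ and $[0,1]$, respectively. Every $g\in\mathcal G$ satisfies $g_1+g_2\le1$ and $g_1\le1$, so $\mu(g)\le\frac23$.

Let $u:\mathbb R\to[0,1]$ be any $1$-Lipschitz function vanishing on $[1,2]$. Then $g=(1-u,u)$ belongs to $\mathcal G$, since $u(x_2)-u(x_1)\le|x_1-w|+|x_2-w|$. Moreover $\mu(g)=\frac23$. Hence the optimal potential is not unique.

These measures are absolutely continuous with connected supports. Their masses differ, so they fall under the non-degenerate case of [17, Theorem 2.7(ii)]. That statement therefore needs a further hypothesis, such as differentiability of $h$.

### 1.4. Notation

We write $\operatorname{spt}\eta$ for the support of $\eta$, $|\sigma|$ for the total variation *measure* of a signed measure $\sigma$, and $\rightharpoonup$ for weak convergence. On $\mathcal Z$ we use the metric $|x-x'|+\mathbf 1_{i\ne i'}$, and $dz$ denotes the product of Lebesgue and counting measure. The letter $Q$ ranges over the cubes $k+[0,1)^p$, $k\in\mathbb Z^p$.

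## 2. Main results

The following assumption is in force throughout. It is implied by [17, Assumption 2.1].

**Assumption 2.1.** The cost is $c(x,w)=h(x-w)$, where $h:\mathbb R^p\to[0,\infty)$ is even and locally Lipschitz, $h(0)=0$, and $h(x)\to\infty$ as $|x|\to\infty$.

**Theorem 2.2 (CLT centered at the expected empirical risk).** *Suppose that $\mu$ has a unique optimal potential $g$. Then*
$$
\sqrt n\big(\mathscr R(\mu^n)-\mathbb E\mathscr R(\mu^n)\big)\xrightarrow{d}\mathcal N\big(0,\ \mu(g^2)-\mu(g)^2\big).
$$

This is proved in Section 4.2 and contains [17, Theorem 2.2]. Written by classes, the variance is $\sum_i\mu_i(g_i^2)-\sum_{i,j}\mu_i(g_i)\mu_j(g_j)$.

Next, let $\chi$ be a probability measure on $\mathbb R^p$ with a Borel density $\kappa$. Define
$$
\mu^\chi=(\mu_i*\chi)_{i},\qquad \mu^{n,\chi}=(\mu^n_i*\chi)_{i},\qquad g_\chi(x,i)=\int g_i(x+w)\,d\chi(w).
$$
Thus $\mu^\chi(g)=\mu(g_\chi)$ and $\mu^{n,\chi}(g)=\mu^n(g_\chi)$. If $\chi$ is symmetric, then $g_\chi(\cdot,i)=g_i*\chi$.

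**Assumption 2.3.**

(a) There is a countable Borel partition $\{\mathcal X_j\}$ of $\mathbb R^p$ into sets of uniformly bounded diameter with $\sum_j\mu_X(\mathcal X_j)^{1/2}<\infty$.

(b) $\sum_Q\|\kappa\|_{L^2(Q)}<\infty$.

Part (a) is implied by [17, Assumption 2.4]. Part (b) is implied by [17, Assumption 2.3], which requires $\kappa\in W^{m,1}(\mathbb R^p)$ for an integer $m>p/2$. Indeed, for such $m$ the Sobolev embedding on a cube [1, Theorem 4.12] gives
$$
\|\kappa\|_{L^2(Q)}\le C_{m,p}\|\kappa\|_{W^{m,1}(Q)},
$$
and the right-hand sides sum to $C_{m,p}\|\kappa\|_{W^{m,1}(\mathbb R^p)}$. Part (b) also allows discontinuous kernels, such as the uniform density on a ball.

**Theorem 2.4 (CLT for the smoothed risk).** *Suppose that Assumption 2.3 holds and that $\mu^\chi$ has a unique optimal potential $g$. Then*
$$
\sqrt n\big(\mathscr R(\mu^{n,\chi})-\mathscr R(\mu^\chi)\big)\xrightarrow{d}\mathcal N\big(0,\ \mu(g_\chi^2)-\mu(g_\chi)^2\big).
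$$

This is proved in Section 4.3 and contains [17, Theorem 2.6]. The symmetry of $\chi$ and the conditions on boundaries imposed there are not needed.

Our last result helps to verify the uniqueness hypothesis. For $K=2$, put $c_{1,2}(x_1,x_2)=\inf_w\{c(x_1,w)+c(x_2,w)\}$. An *optimal partial plan* is a measure $\pi$ on $\mathbb R^p\times\mathbb R^p$ with marginals $\pi_i\le\mu_i$ and $\int(1-c_{1,2})\,d\pi=\mathscr R(\mu)$. Such plans exist by [13]; see [17, Section 3.2].

**Theorem 2.5 (Uniqueness).** *Suppose that $h$ is differentiable. Suppose also that each $\operatorname{spt}\mu_i$ is the closure of a set in which any two points are joined by a Lipschitz path, for example a connected open set. If $g,g'$ are optimal for $\mu$, then there are constants $a_i$ with*
$$
g_i'=g_i+a_i\ \text{ on }\operatorname{spt}\mu_i,\qquad \sum_ia_i\,\mu_i(\mathbb R^p)=0.
$$
*If $K=2$ and $\pi$ is an optimal partial plan, the following hold.*

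*(i) If $\pi_i=\mu_i$ for both $i$ (degenerate case), then $a_2=-a_1$.*

*(ii) Otherwise (non-degenerate case), $a_1=a_2=0$.*

This is proved in Section 4.4. Applied to $\mu$ or to $\mu^\chi$, case (ii) supplies the uniqueness required in Theorem 2.2 or Theorem 2.4.

## 3. Preliminaries

### 3.1. Two standard facts

**(F1)** On a separable metric space, the empirical measures of an i.i.d. sample converge weakly to the common law almost surely. If $\xi^n\rightharpoonup\eta$ are probability measures, then $\xi^n(u)\to\eta(u)$ uniformly over any family of functions $u$ with a common bound and a common Lipschitz constant [10, Theorems 11.4.1 and 11.3.3].

**(F2)** (Efron–Stein inequality [4, Theorem 3.1].) Let $F$ be a bounded symmetric measurable function of i.i.d. variables $Z_1,\dots,Z_n$. Let $\tilde F$ be obtained by replacing $Z_1$ with an independent copy. Then $\operatorname{Var}F\le\frac n2\,\mathbb E(F-\tilde F)^2$.

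### 3.2. The dual problem

The truncation $h\wedge1$ is locally Lipschitz and equals $1$ outside a ball, so it is $L$-Lipschitz for some $L$. Let
$$
\mathcal K=\{g\in\mathcal G:\ 0\le g\le1,\ \text{each }g_i\text{ is }L\text{-Lipschitz}\}.
$$
All these conditions pass to pointwise limits. By the Arzelà–Ascoli theorem, every sequence in $\mathcal K$ has a subsequence converging pointwise to an element of $\mathcal K$.

The duality formula below is due to [13]. We give a direct proof. Step 1 uses the familiar fact that a $c$-transform inherits the modulus of continuity of the cost [18, Box 1.8], and Step 2 is a standard identity in distributionally robust optimization; compare [3].

**Lemma 3.1.** *For every $\eta\in\mathcal P(\mathcal Z)$,*
$$
1-\mathscr R(\eta)=\max_{g\in\mathcal G}\eta(g)=\max_{g\in\mathcal K}\eta(g).
$$

*Proof.* For $f\in\mathcal F$, put $f_i^c(x)=\inf_w\{f_i(w)+c(x,w)\}$.

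*Step 1: $f^c\in\mathcal K$.* Taking $w=x$ gives $0\le f^c\le1$. The infimum is therefore unchanged when $c$ is replaced by $c\wedge1$, so $f_i^c$ is $L$-Lipschitz. The left side of (1.1) for $f^c$ is at most $\sum_{i\in A}f_i(w)\le1$.

*Step 2: $\inf_\nu\{\nu(f)+C(\eta,\nu)\}=\eta(f^c)$.* Integrating $f_i(w)+c(x,w)\ge f_i^c(x)$ against couplings gives "$\ge$". Conversely, fix $\varepsilon>0$. For each $i$, the open sets
$$
\{x:\ f_i(w)+c(x,w)<f_i^c(x)+\varepsilon\},\qquad w\in\mathbb R^p,
$$
cover $\mathbb R^p$. Choose a countable subcover, and transport each $x$ to the first $w$ whose set contains it. The image $\nu$ of $\eta$ satisfies $\nu(f)+C(\eta,\nu)\le\eta(f^c)+\varepsilon$.

*Step 3: each $g\in\mathcal G$ satisfies $g\le f^c$ for some $f\in\mathcal F$.* The functions $\varphi_i(w)=\sup_x(g_i(x)-c(x,w))_+$ are lower semicontinuous. Using (1.1) with $A=\{i:\varphi_i(w)>0\}$ gives $\sum_i\varphi_i\le1$. Add the deficit to $\varphi_1$ to obtain $f\in\mathcal F$ with $f\ge\varphi$. Then $f^c\ge g$.

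Step 2 gives $1-\mathscr R(\eta)=\sup_f\eta(f^c)$. By Steps 1 and 3, this equals the supremum of $\eta(g)$ over $\mathcal G$ and also over $\mathcal K$. It is attained in $\mathcal K$ by compactness and bounded convergence. ∎

## 4. Proofs

### 4.1. Linearization of the risk

Let $\eta\in\mathcal P(\mathcal Z)$ have a unique optimal potential $g$. We will take $\eta=\mu$ or $\eta=\mu^\chi$. By Lemma 3.1 we may assume that $g\in\mathcal K$. This changes $g$ only on an $\eta$-null set, and for $\eta=\mu^\chi$ it changes $g_\chi$ only on a $\mu$-null set, so the limiting variances are unaffected.

For every $\xi\in\mathcal P(\mathcal Z)$, Lemma 3.1 gives
$$
\mathscr R(\xi)=1-\xi(g)-r(\xi),\qquad r(\xi):=\max_{u\in\mathcal K}\xi(u-g). \tag{4.1}
$$
The remainder satisfies $r\ge0$ and $r(\eta)=0$. Put
$$
d(\xi,\xi')=\sup_{u,v\in\mathcal K}(\xi-\xi')(u-v).
$$
By (F1), $\xi^n\rightharpoonup\xi$ implies $d(\xi^n,\xi)\to0$. In particular, $r$ and $d(\cdot,\eta)$ are weakly continuous.

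For $t\ge0$, define the envelope of the $t$-optimal potentials by
$$
\omega_t(z)=\sup\big\{|u(z)-g(z)|:\ u\in\mathcal K,\ \eta(g-u)\le t\big\}\in[0,1].
$$
It is continuous in $z$ and monotone in $t$, hence jointly Borel. All random quantities below are therefore measurable.

**Lemma 4.1.** *For every $z\in\operatorname{spt}\eta$, we have $\omega_t(z)\to0$ as $t\to0$. Moreover, if $d(\xi,\eta)\le t$ and $d(\xi',\eta)\le t$, then*
$$
|r(\xi)-r(\xi')|\le\int\omega_t\,d|\xi-\xi'|. \tag{4.2}
$$

*Proof.* If the first claim fails at $z$, there are $\varepsilon>0$ and $u_k\in\mathcal K$ with $\eta(g-u_k)\to0$ and $|u_k(z)-g(z)|\ge\varepsilon$. A subsequence converges pointwise to some $u\in\mathcal K$, which is optimal by bounded convergence. Since $u(z)\ne g(z)$, this contradicts uniqueness.

For (4.2), let $u$ attain the maximum in $r(\xi)$. Since $\xi(u-g)\ge0$,
$$
\eta(g-u)\le(\xi-\eta)(u-g)\le t,
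$$
and so $|u-g|\le\omega_t$. Hence
$$
r(\xi)-r(\xi')\le(\xi-\xi')(u-g)\le\int\omega_t\,d|\xi-\xi'|.
$$
Now exchange $\xi$ and $\xi'$. ∎

### 4.2. CLT for the empirical risk

*Proof of Theorem 2.2.* Take $\eta=\mu$. Let $Z_0\sim\mu$ be independent of the sample, and let $\tilde\mu^n$ be the empirical measure of $Z_0,Z_2,\dots,Z_n$. By (F1),
$$
t_n:=d(\mu^n,\mu)\vee d(\tilde\mu^n,\mu)\to0\quad\text{almost surely}.
$$
Since $|\mu^n-\tilde\mu^n|\le\frac1n(\delta_{Z_0}+\delta_{Z_1})$, (F2) and (4.2) give
$$
n\operatorname{Var}r(\mu^n)\le\tfrac12\,\mathbb E\big[(\omega_{t_n}(Z_0)+\omega_{t_n}(Z_1))^2\big].
$$
Almost surely $Z_0,Z_1\in\operatorname{spt}\mu$, so the right side tends to $0$ by Lemma 4.1 and bounded convergence. By (4.1),
$$
\sqrt n\big(\mathscr R(\mu^n)-\mathbb E\mathscr R(\mu^n)\big)+\sqrt n(\mu^n-\mu)(g)\longrightarrow0\quad\text{in }L^2 .
$$
The classical CLT for the bounded variables $g(Z_k)$ finishes the proof. ∎

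### 4.3. CLT for the smoothed risk

Put $s(x,i)=\big((\kappa^2*\mu_i)(x)\big)^{1/2}$. The next lemma is a convolution estimate of the type familiar for amalgam spaces [12].

**Lemma 4.2.** *Under Assumption 2.3, $\int s\,dz<\infty$.*

*Proof.* Fix $i$ and write $\kappa^2*\mu_i=\sum_{Q,j}F_{Q,j}$, where $F_{Q,j}=(\kappa^2\mathbf 1_Q)*(\mu_i|_{\mathcal X_j})$. The function $F_{Q,j}$ has integral $\|\kappa\|_{L^2(Q)}^2\,\mu_i(\mathcal X_j)$. It vanishes outside $Q+\mathcal X_j$, which lies in a ball of volume $V$ independent of $Q$ and $j$. Subadditivity of the square root and the Cauchy–Schwarz inequality give
$$
\int s(x,i)\,dx\le\sum_{Q,j}\int F_{Q,j}^{1/2}\,dx\le V^{1/2}\sum_Q\|\kappa\|_{L^2(Q)}\sum_j\mu_i(\mathcal X_j)^{1/2}<\infty .\qquad∎
$$

*Proof of Theorem 2.4.* Take $\eta=\mu^\chi$. Convolution with $\chi$ preserves weak convergence, so (F1) gives $t_n:=d(\mu^{n,\chi},\mu^\chi)\to0$ almost surely. The measures $\mu^{n,\chi}$ and $\mu^\chi$ have densities
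$$
\rho^n(x,i)=\frac1n\sum_{k=1}^n\kappa(x-X_k)\mathbf 1_{Y_k=i},\qquad \rho(x,i)=(\kappa*\mu_i)(x).
$$
For almost every $z$, the variable $\rho^n(z)$ is an average of $n$ i.i.d. variables with mean $\rho(z)$ and finite second moment $s(z)^2$. Thus $n\,\mathbb E(\rho^n(z)-\rho(z))^2\le s(z)^2$.

Since $r(\mu^\chi)=0$, inequality (4.2), Tonelli's theorem and the Cauchy–Schwarz inequality give
$$
\sqrt n\,\mathbb E\,r(\mu^{n,\chi})
\le\int\mathbb E\big[\omega_{t_n}(z)\,\sqrt n\,|\rho^n(z)-\rho(z)|\big]\,dz
\le\int\big(\mathbb E[\omega_{t_n}(z)^2]\big)^{1/2}s(z)\,dz .
$$
The last integrand is at most $s$, which is integrable by Lemma 4.2. Almost everywhere on $\operatorname{spt}\mu^\chi$ it tends to $0$, by Lemma 4.1 and bounded convergence. Almost everywhere else it is zero, because $\rho(z)=0$ implies $s(z)=0$. Hence the integral tends to $0$ by dominated convergence. By (4.1),
$$
\sqrt n\big(\mathscr R(\mu^{n,\chi})-\mathscr R(\mu^\chi)\big)+\sqrt n(\mu^n-\mu)(g_\chi)=-\sqrt n\,r(\mu^{n,\chi})\longrightarrow0\quad\text{in }L^1 .
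$$
The classical CLT for the bounded variables $g_\chi(Z_k)$ finishes the proof. ∎

### 4.4. Uniqueness

The idea of differentiating potentials along Lipschitz paths is Ford's [11, Theorem 1.2]. In his setting an optimal transport plan supplies a common contact point for two potentials. Here we obtain that point by averaging two classifiers.

*Proof of Theorem 2.5.* By Step 3 of Lemma 3.1, there are $f,f'\in\mathcal F$ with $f^c\ge g$ and $(f')^c\ge g'$. Optimality and continuity force equality on $\operatorname{spt}\mu$, so we may assume that $g=f^c$ and $g'=(f')^c$. The classifier $\bar f=(f+f')/2$ satisfies $\bar f^c\ge(g+g')/2$, with equality on $\operatorname{spt}\mu$ for the same reason.

Fix $x\in\operatorname{spt}\mu_i$ and a minimizing sequence $(w_k)$ for $\bar f_i^c(x)$. It is bounded because $h\to\infty$, so we may assume that $w_k\to w$. The quantities
$$
f_i(w_k)+c(x,w_k)-g_i(x),\qquad f_i'(w_k)+c(x,w_k)-g_i'(x)
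$$
are nonnegative and their average tends to $0$, so both tend to $0$. Letting $k\to\infty$ in $g_i-c(\cdot,w_k)\le f_i(w_k)$ shows that $g_i-c(\cdot,w)$ attains its maximum at $x$. The same holds for $g_i'-c(\cdot,w)$.

Let $\gamma$ be a Lipschitz path in $\operatorname{spt}\mu_i$. At almost every $t$, the Lipschitz maps $\gamma$, $g_i\circ\gamma$ and $g_i'\circ\gamma$ are all differentiable. For such $t$, the previous paragraph with $x=\gamma(t)$ gives
$$
\tfrac{d}{dt}g_i(\gamma(t))=\nabla h(\gamma(t)-w)\cdot\dot\gamma(t)=\tfrac{d}{dt}g_i'(\gamma(t)).
$$
So $g_i'-g_i$ is constant along $\gamma$. By continuity it equals a constant $a_i$ on $\operatorname{spt}\mu_i$. The equality $\mu(g)=\mu(g')$ gives $\sum_ia_i\mu_i(\mathbb R^p)=0$. This proves (i) as well, since the two masses are equal in that case.

For (ii), the constraints (1.1) give
$$
\mathscr R(\mu)=\sum_{i=1}^2\mu_i(1-g_i)\ge\sum_{i=1}^2\pi_i(1-g_i)\ge\int(1-c_{1,2})\,d\pi=\mathscr R(\mu).
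$$
Hence $g_i=1$ almost everywhere with respect to $\mu_i-\pi_i$, and likewise $g_i'=1$. One of the two measures $\mu_i-\pi_i$ is nonzero, so the corresponding $a_i$ vanishes. The relation $\sum_ia_i\mu_i(\mathbb R^p)=0$ forces the other to vanish too. ∎

## 5. Conclusion and future work

Both CLTs of Kim and Kwon follow from (4.2). The first applies it to two samples that differ in one point. The second applies it to a kernel density estimator and its mean. The proofs also give convergence of the remainders in $L^2$ and $L^1$. Consequently $n\operatorname{Var}\mathscr R(\mu^n)$ converges to the limiting variance, and the bias of the smoothed risk is $o(n^{-1/2})$.

Sections 4.1–4.3 use only that the risk is an extremum of integrals over a compact, uniformly bounded and equi-Lipschitz class, with a unique optimizer. It would be interesting to verify these properties for surrogate losses and for restricted families of classifiers.
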